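# On Robustly Stabilizing Controllers of Nearly Least Order: A Polynomial-Time Approximation Scheme for a Fixed Number of Inputs and Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global search over the stabilizing controllers of a prescribed order, for continuous and discrete time linear plants with a fixed number of inputs and outputs. Suppose that some controller of order $q$ attains a coprime factor stability margin $\beta$ and a weighted $H_\infty$ cost $\gamma$, with weights of norm at most one. For any $0<\varepsilon\le\beta/2$, we compute a controller of order at most $(1+\varepsilon)q$, margin at least $\beta-\varepsilon$ and cost at most $\gamma+\varepsilon$. The running time is $(L/\varepsilon)^{O(\log^2(1/\varepsilon))}$, where $L$ is $q$ plus the bit length of the data. At fixed accuracy this is polynomial in the orders of both the plant and the controller, with no assumption on damping or time scales. The scheme also applies to $H_\infty$ model reduction with additive error.

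## I. Introduction

A method that adjusts a controller continuously while keeping the loop stable cannot leave the connected component in which it starts. A global design method has to account for all components. For a static gain acting on a single-input-single-output (SISO) plant with $n$ states, Bu, Mesbahi and Mesbahi [1] show that there are at most $\lceil n/2\rceil$ components, and they give an algorithm that lists them; see also [2]. At the other extreme, full-order design can be made convex [3], and the full-order stabilizing controllers form at most two components [4].

Between these extremes lies the problem of finding a controller of least order that meets a given specification. It can be written as a matrix inequality with a rank constraint [3], [5], and in practice it is treated by local search [6]. Guarantees that rest on convex reduction methods deteriorate with the size of the problem. The bound of Glover [7] involves the sum of the discarded Hankel singular values, and that of Megretski [8] loses a factor proportional to the order.

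Exact algebraic methods [9], [10] take time exponential in the number of controller parameters. Static output feedback stabilization is now known to be NP-hard when the gain may have many entries [10]–[13]. Exact scalar $H_\infty$ rational approximation is NP-hard as well [14], and the algorithm given there has an exponent that grows linearly with the order.

In this paper we show that the problem becomes polynomial once the order and the specifications are relaxed by any fixed amount, provided the numbers of inputs and outputs are fixed (Theorem II.2). The order may exceed its target by a factor $1+\varepsilon$. The margin, assumed to be at least $2\varepsilon$, and the normalized cost may each be missed by $\varepsilon$. We are not aware of an earlier polynomial-time algorithm with such a guarantee, even for SISO plants.

As in [1], stability is detected by the argument principle. We use it a second time to measure the order, by regarding a controller as part of a loop of unitary matrices whose winding number is its degree. The proof then has two main steps.

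1. A polygonal loop with few pieces that is nearly unitary and nearly analytic is uniformly close to a system whose degree is nearly its winding number.
2. Near analyticity has a certificate that passes only $O(\log L)$ bits, at fixed accuracy, across each cut of a recursive subdivision of the unstable region. Dynamic programming can therefore search all certificates.

Dynamic programming over a geometric subdivision follows Arora [15]. Logarithmic cuts in the hyperbolic plane were exploited in [16], and nonuniform precision on cuts, in a different form, in [17]. Our error estimate is the Carleson measure argument from the corona theorem [18]. Lemmas III.2 and III.3 are elementary relatives of theorems of Pekarskii [19], and the latter uses an interpolant of Shepard type [20].

The rest of the paper proceeds as follows. §II fixes the notation and states the theorem. §III relates the order of a controller to the winding number of a loop. §IV constructs the certificates and the algorithm.

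## II. Notation and Preliminaries

The plant has $m$ inputs and $p$ outputs. The letters $C$ and $c$ denote positive constants that depend only on $m$ and $p$. Logarithms are to base 2.

Let $\mathbb D$ be the open unit disk and $\mathbb T$ its boundary. We use the variable $z=(1-s)/(1+s)$ in continuous time, and the backward shift $z$ in discrete time. In both cases the unstable region is $\overline{\mathbb D}$. A transfer matrix is proper if it is finite at $z_\infty$, where $z_\infty=-1$ and $z_\infty=0$ respectively.

We write $z=e^{2\pi i(x+iy)}$ with $x\in\mathbb R/\mathbb Z$ and $y\ge0$, and we measure the length $|I|$ of an arc in $x$. The winding number of a nonvanishing function on $\mathbb T$ is denoted by $\operatorname{wind}$. The norm $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_\infty$ is its supremum on $\mathbb T$. The largest mean oscillation of $f$ over an arc, its BMO norm, is $\|f\|_*$. A function is *symmetric* if $f(\bar z)=\overline{f(z)}$.

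A real rational matrix is *stable* if it has no poles in $\overline{\mathbb D}$, and $\deg$ denotes the McMillan degree. The *modes* of a stable matrix are the eigenvalues of $A$ in a minimal realization $D+zE(I-zA)^{-1}B$. A square stable matrix that is unitary on $\mathbb T$ is *inner*. Put $b_w(z)=(z-w)/(1-\bar wz)$.

We rely on the following classical facts.

- **(F1)** A stable $a\times b$ matrix $W$ with $\|W\|_\infty<1$ is the upper left block of an inner matrix of size $a+b$ with the same modes [21].
- **(F2)** An inner matrix $\Theta$ is a constant unitary matrix times a product of factors $I+(b_w-1)vv^*$ with $\|v\|=1$, one for each mode $w$. Hence $\deg\Theta=\operatorname{wind}\det\Theta$. A nonconstant inner matrix is also a product of real inner factors, each with one real mode or one conjugate pair of modes [22].
- **(F3)** A square stable matrix that is nonsingular on $\mathbb T$ equals $\Theta O$, where $\Theta$ is inner and $O$, $O^{-1}$ are stable [23].
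- **(F4)** If a real rational matrix $R$ is within $e$ of $H_\infty$ on $\mathbb T$, then there is a stable $\hat R$ with $\deg\hat R\le\deg R$ and $\|R-\hat R\|_\infty\le2e$ [7].
- **(F5)** If a measure $\mu$ on $\mathbb D$ is supported in $\{y\le1\}$ and gives mass at most $e|I|$ to every square $I\times[0,|I|]$, then $\int|g|\,d\mu\le Ce\|g\|_{H_1}$. Moreover, the distance from $f\in L_\infty$ to $H_\infty$ is the supremum of $|\frac1{2\pi}\oint fg\,dz|$ over polynomials $g$ with $\|g\|_{H_1}\le1$ [18].

By (F1), (F2) and the product rule, a stable $W$ with $\|W\|_\infty\le1$ and modes $w_j$ satisfies
$$\|W'(z)\|\le\sum_j\frac{2}{|1-\bar w_jz|},\qquad z\in\overline{\mathbb D}.\tag{1}$$
We also use the elementary inequality
$$|1-su|\ge\tfrac12|1-u|,\qquad 0\le s\le1,\quad |u|\le1.\tag{2}$$

Let $P$ be a proper plant and $K$ a proper real rational controller. Then $K$ is stabilizing exactly when
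$$H_K=\begin{pmatrix}I\\K\end{pmatrix}(I+PK)^{-1}\begin{pmatrix}I&P\end{pmatrix}$$
is stable. Its coprime factor margin [24] and its cost are
$$b(K)=\|H_K\|_\infty^{-1},\qquad J(K)=\|V_0+V_1H_KV_2\|_\infty ,$$
where the $V_i$ are given stable weights with $\|V_i\|_\infty\le1$. The set of interest is
$$\mathcal K_q(\beta,\gamma)=\{K\text{ stabilizing}:\ \deg K\le q,\ b(K)\ge\beta,\ J(K)\le\gamma\}.$$
Throughout, $0<2\varepsilon\le\beta\le1$.

Let $P=G_1^{-1}G_2$ be a normalized left coprime factorization, and put $G=(G_1\ \ G_2)$. Thus $G$ is stable, $\deg G=\deg P$, and $GG^*=I$ on $\mathbb T$. We call an $(m+p)\times p$ matrix $Z$ *$e$-admissible at $z$* if, with $G$ and the $V_i$ evaluated at $z$,
$$\sigma_{\min}(GZ)\ge\beta-e,\qquad \|V_0+V_1Z(GZ)^{-1}GV_2\|\le\gamma+e .$$

**Observation II.1.**

(a) *If $\mathcal K_q(\beta,\gamma)\ne\emptyset$, there is a stable $W$ with $\deg W\le q$ and $\|W\|_\infty=1$ such that $W(z)$ is $0$-admissible at every $z\in\overline{\mathbb D}$.*

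(b) *Let $W=\binom XY$ be stable and $e$-admissible on $\mathbb T$, with $e<\beta$. Suppose that $\operatorname{wind}\det(GW)=0$ and that $X(z_\infty)$ is invertible. Then $K=YX^{-1}$ is proper and stabilizing, with $\deg K\le\deg W$, $b(K)\ge(\beta-e)/\|W\|_\infty$ and $J(K)\le\gamma+e$.*

(c) *Let $Z$ be $e$-admissible, with $e\le\varepsilon$ and $\|Z\|\le2$. If $Z$, $G$ and the $V_i$ each change by at most $d\le c\varepsilon$, the result is $(e+Cd/\varepsilon^2)$-admissible.*

*Proof.* If $K=YX^{-1}$, then $H_K=W(GW)^{-1}G$. For (a), take a normalized right coprime factorization of a member of $\mathcal K_q(\beta,\gamma)$. Then $(GW)^{-1}$ is stable and has the same norm on $\mathbb T$ as $H_K$, so the maximum principle applies. In (b), the argument principle shows that $(GW)^{-1}$ is stable, and a realization of $W$ yields one of $YX^{-1}$ of the same size. Part (c) follows from $\|(GZ)^{-1}\|\le1/\varepsilon$. ∎

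We can now state the main result. The plant and the weights are given by realizations with rational entries, the numbers $\beta,\gamma,\varepsilon$ are rational, and $L$ is $q$ plus the total bit length.

**Theorem II.2.** *Fix $m$ and $p$. There is a deterministic algorithm that, for $0<2\varepsilon\le\beta\le1$ and stable weights of norm at most one, runs in time*
$$(L/\varepsilon)^{C\log^2(1/\varepsilon)}$$
*and does one of the following:*

- *it correctly reports that $\mathcal K_q(\beta,\gamma)$ is empty; or*
- *it returns a controller with rational coefficients in $\mathcal K_{\lfloor(1+\varepsilon)q\rfloor}(\beta-\varepsilon,\gamma+\varepsilon)$.*

Time is counted in bit operations. For rational data, $G$ and the matrices in (F3) and (F4) are given by standard state-space formulas [7], [23]. These involve rational linear algebra, positive definite square roots, and the splitting of a spectrum along the stability boundary.

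Root separation bounds keep that spectrum at distance $2^{-\mathrm{poly}}$ from the boundary. The Riccati solutions involved have norm at most $2^{\mathrm{poly}}$, since they are dominated by the cost of a rational stabilizing feedback. Each of these matrices can therefore be approximated on $\mathbb T$ to polynomially many bits, in polynomial time, with rational coefficients and no increase in degree. We round after each such step and absorb the errors in the constants.

Let $a_1,\dots,a_\nu$ list the modes of $G,V_0,V_1,V_2$ together with $0$. The *local scale* of the problem is
$$\rho(z)=\min_j|1-\bar a_jz| .$$
This function is 1-Lipschitz, is at most 1, and satisfies $\rho(\bar z)=\rho(z)$. By (1), the derivatives of $G$ and the $V_i$ have norm at most $2\nu/\rho$ on $\overline{\mathbb D}$.

Choose $\Lambda\ge q+\nu$, polynomially bounded in $L$, such that $\rho\ge2^{-\Lambda}$. With sufficiently small constants $c_1,c_2,c_3$, chosen in this order, set
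$$\alpha=c_1\varepsilon^3,\quad t=c_2\varepsilon\alpha,\quad \eta=t^2,\quad \kappa=c_3\eta/\Lambda,\quad T=\lceil6\log(1/\kappa)\rceil .$$
The accuracies $\alpha$ and $\eta$ do not depend on $L$, whereas $T=O(\log(L/\varepsilon))$.

Finally, let $r=m+2p$. For an $r\times r$ matrix $U$, we write $U^\square$ for its upper left $(m+p)\times p$ block.

## III. Properties of Controllers as Unitary Loops

### A. From controllers to polygons

An optimal controller may have features at arbitrarily fine scales. We first remove those much finer than $\rho$.

**Lemma III.1.** *If $\mathcal K_q(\beta,\gamma)\ne\emptyset$, there is an $r\times r$ inner matrix $\Theta$ of degree at most $q$ such that:*

(a) *$\Theta^\square$ is $C\eta/\varepsilon^2$-admissible on $\mathbb T$;*

(b) *$\operatorname{wind}\det(G\Theta^\square)=0$;*

(c) *$\|\Theta'(z)\|\le6q/(\kappa\rho(z))$ on $\overline{\mathbb D}$.*

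*Proof.* Take $W$ from Observation II.1(a), and embed $(1-\kappa)W$ in an inner matrix $\Theta_0$ by (F1). If $\Theta_0$ is constant, take $\Theta=\Theta_0$. Otherwise write $\Theta_0=\prod_j\Phi_j$ with real factors as in (F2).

Put $s(z)=1-\kappa\rho(z)$. Let $s_j=s(w)$, where $w$ is any mode of $\Phi_j$; conjugate modes give the same value. For $z\in\mathbb T$ we have $|s_j-s(z)|\le\kappa|z-w|$ and $1-|w|^2\le2|z-w|$. Hence, by (2),
$$|b_w(s_jz)-b_w(s(z)z)|=\frac{(1-|w|^2)\,|s_j-s(z)|}{|1-s_j\bar wz|\,|1-s(z)\bar wz|}\le8\kappa .$$
All factors are contractions on $\overline{\mathbb D}$. The stable matrix $\Theta_1(z)=\prod_j\Phi_j(s_jz)$ is therefore within $8\kappa q$ of $\Theta_0(s(z)z)$ on $\mathbb T$.

Let $\Theta$ be the inner embedding of $(1-\kappa)\Theta_1^\square$. For $z\in\mathbb T$, the matrix $\Theta^\square(z)$ is within $(8q+2)\kappa$ of $W(s(z)z)$. The values of $G$ and the $V_i$ at $z$ and at $s(z)z$ differ by at most $4\nu\kappa$. Both errors are at most $C\eta$, so (a) follows from Observation II.1(c).

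Since $\sigma_{\min}(GW)\ge\beta$ on $\overline{\mathbb D}$, the determinant of the loop $(GW)(s(z)z)$ has winding number zero. The loop $G\Theta^\square$ is within $C\eta<\beta$ of that loop, which proves (b).

The modes of $\Theta$ are among the numbers $s_jw$. For $z\in\overline{\mathbb D}$, the quantity $|1-s_j\bar wz|$ is at least $\kappa\rho(w)$, and by (2) it is also at least $|z-w|/2$. Since $\rho(z)\le\rho(w)+|z-w|$, it is at least $\kappa\rho(z)/3$. Now (1) gives (c). ∎

A *polygon* is a continuous matrix function on $\mathbb T$ that is piecewise affine in $x$. The next lemma obtains accuracy $\eta=t^2$ with only $O(1/t)$ pieces per state. The gap between these two exponents will produce the factor $1+\varepsilon$.

**Lemma III.2.** *Let $\Theta$ be inner of degree at most $q$. Then $\mathbb T$ can be divided into at most $C(q+1)/t$ arcs such that, on every subarc of any of them, $\Theta$ is within $C\eta$ of its affine interpolant.*

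*Proof.* For each mode $w$ put $h_w=1-|w|$ and $g_w(x)=h_w^{1/2}|z-w|^{-3/2}$, and let $g=\sum_wg_w$. Then $\int g_w\,dx\le C$. The first two $x$-derivatives of $b_w$ are bounded by $Cg_w$ and $Cg_w^2$, respectively. By (F2), $\|\partial_x^2\Theta\|\le Cg^2$.

Divide $\mathbb T$ into at most $C(q+1)/t$ arcs, on each of which $\int g\le t$. Let $I$ be a subarc of one of them, and let $x\in I$ be at distance $d(x)$ from the ends of $I$.

We claim that $d(x)\le|z-w|$ for every mode $w$. Otherwise $I$ contains an arc of length $h_w/2$ around $w/|w|$. This forces $\int_Ig_w\ge c$, which is impossible because $t$ is small.

Consequently $g_w\ge c\,g_w(x)$ within distance $d(x)$ of $x$. Summing over $w$ gives $d(x)g(x)\le C\int_Ig\le Ct$. The error of affine interpolation on $I$ is at most
$$\int_Id(x)\,\|\partial_x^2\Theta\|\,dx\le Ct\int_Ig\,dx\le Ct^2 .\qquad∎$$

### B. From polygons to controllers

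The winding number of a loop that is only nearly analytic does not control its degree. If $h$ is real and $\|h\|_*$ is small, then $e^{ih}$ is close to $H_\infty$ and has winding number zero. Yet $h$ can drift between $0$ and $\pi$ any number of times. The following lemma shows that such drift costs a bounded number of states per excursion.

**Lemma III.3.** *Let $f$ be a continuous $r\times r$ matrix function on $\mathbb T$ with $\|f\|_*\le e$. Suppose that $\mathbb T$ is divided into $M$ arcs $I_j$, on each of which $f$ oscillates by at most $e$. Choose $z_j\in I_j$ and put*
$$R(z)=\frac{\sum_j\omega_j(z)f(z_j)}{\sum_j\omega_j(z)},\qquad \omega_j(z)=\frac{|I_j|}{|z-z_j|^2+|I_j|^2}.$$
*Then $R$ agrees on $\mathbb T$ with a rational matrix of degree at most $C(M-1)$, and $\|R-f\|_\infty\le Ce$.*

*Proof.* After clearing denominators, $R$ is a ratio of trigonometric polynomials of degree at most $M-1$. This gives the degree bound.

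Fix $x\in I_k$, and let $D_j$ be the largest distance from $x$ to a point of $I_j$. Then $\omega_j$ is comparable to $|I_j|D_j^{-2}$. Since $f$ is within $e$ of $f(z_j)$ on $I_j$, it suffices to prove that
$$\sum_jD_j^{-2}\int_{I_j}\|f-f(x)\|\le Ce\sum_j|I_j|D_j^{-2}.\tag{3}$$
Let $E_s$ be the union of the arcs with $D_j\le s$. The left side of (3) equals
$$2\int_0^\infty s^{-3}\int_{E_s}\|f-f(x)\|\;ds .$$
We split this integral at $s_0=|I_k|/2$.

For $s<s_0$, the set $E_s$ is either empty or an arc adjacent to $I_k$ of length less than $|I_k|$. Apply the bound on $\|f\|_*$ to the union of $E_s$ and its mirror image inside $I_k$. This gives $\int_{E_s}\|f-f(x)\|\le Ce|E_s|$. Since $2\int_0^\infty s^{-3}|E_s|\,ds=\sum_j|I_j|D_j^{-2}$, this range contributes at most the right side of (3).

For $s\ge s_0$, the set $E_s$ lies in the arc of radius $s$ about $x$. At least half of the arc of radius $s_0$ about $x$ lies in $I_k$, and each doubling of the radius changes the mean of $f$ by at most $Ce$. Thus
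$$\int_{E_s}\|f-f(x)\|\le Ces\,(1+\log(s/s_0)).$$
This range contributes at most $Ce/|I_k|\le Ce|I_k|D_k^{-2}$, which completes (3). ∎

**Proposition III.4.** *Let $F$ be a symmetric $r\times r$ polygon with rational vertex data and at most $C(q+1)/t$ pieces. Suppose that*
$$\|F^*F-I\|_\infty\le C\eta,\qquad \operatorname{dist}(F,H_\infty)\le C\eta,\qquad \operatorname{wind}\det F\le q .$$
*Then there is a stable $\hat F$ with $\|\hat F-F\|_\infty\le C\alpha$ and $\deg\hat F\le(1+\varepsilon)q$. It can be computed in time polynomial in $q$, $1/\varepsilon$ and the bit length of $F$.*

*Proof.* We proceed in four steps.

*Step 1: a stable approximant of polynomial degree.* Let $S_j$ be the jump of the slope of $F$ at the vertex $z_j$. Comparing Fourier coefficients gives
$$F(z)=\int F\,dx-\frac1{2\pi^2}\sum_jS_j\operatorname{Re}\operatorname{Li}_2(z/z_j),\qquad \operatorname{Li}_2(z)=\int_0^\infty\frac{uz}{e^u-z}\,du .$$
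For $z\in\mathbb T$, the last integrand is analytic in $u$ and uniformly bounded on the sector $|\arg u|<\pi/3$. Truncate the integral to $[2^{-k},Ck]$ and apply Gauss quadrature on dyadic intervals. This approximates $\operatorname{Li}_2$ within $C2^{-k}$ by a rational function of degree $O(k^2)$.

We obtain a real rational matrix of polynomial size within $\eta$ of $F$. By (F4), we then obtain a stable $F_1$ with $\|F_1-F\|_\infty\le C\eta$.

*Step 2: isolating the drift.* Factor $F_1=\Theta O$ as in (F3). Then $\deg\Theta=\operatorname{wind}\det F\le q$. On $\mathbb T$ we have $\|O^*O-I\|\le C\eta$, and hence $\|O-(O^{-1})^*\|_\infty\le C\eta$.

The function $(O^{-1})^*$ has no positive Fourier coefficients. So $O-O(0)$ is the projection of $O-(O^{-1})^*$ onto the positive frequencies. This projection is bounded from $L_\infty$ to BMO [18], and therefore $\|O\|_*\le C\eta$.

*Step 3: counting excursions.* Apply Lemma III.2 to $\Theta$, whose modes we can compute, and refine the resulting arcs by the vertices of $F$. This gives at most $C(q+1)/t$ arcs. On each of them, $O=\Theta^*F_1$ is within $C\eta$ of a quadratic polynomial in $x$.

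The oscillation of a quadratic polynomial on an interval is at most $C$ times its mean oscillation there. By Step 2, $O$ therefore oscillates by at most $C\eta$ on each arc.

Group consecutive arcs into runs of $\lfloor\alpha/\eta\rfloor$. We obtain $M$ arcs on each of which $O$ oscillates by at most $C\alpha$, where
$$M-1\le\frac{C(q+1)}t\cdot\frac\eta\alpha=Cc_2\,\varepsilon(q+1).$$

*Step 4: replacing the drift.* Apply Lemma III.3 to $O$ with $e=C\alpha$. Average the result $R(z)$ with $\overline{R(\bar z)}$ to make it real, and then apply (F4). This yields a stable $\hat O$ with $\|\hat O-O\|_\infty\le C\alpha$ and
$$\deg\hat O\le C(M-1)\le\varepsilon(q+1)/2 ,$$
by the choice of $c_2$. This bound is at most $\varepsilon q$ when $q\ge1$, and it forces $\deg\hat O=0$ when $q=0$. Take $\hat F=\Theta\hat O$. ∎

## IV. Searching the Set of Stabilizing Controllers

Every hypothesis of Proposition III.4 except analyticity is either pointwise or a sum of local contributions. The same is true of admissibility and of the winding condition for stability. To certify analyticity, we tile the disk and attach a local analytic model to each tile.

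### A. A tiling of the unstable region

We build a tree of arcs. An arc $I$ with midpoint $z_I$ is a *leaf* if $|I|\le\kappa^3\rho(z_I)$. Otherwise we cut it at the two points at distance $u$ from its midpoint, where $u\in[|I|/8,|I|/4]$. This produces three children, with lengths between $|I|/4$ and $|I|/2$. The root is $\mathbb T$, with midpoint $1$; its two outer parts form a single child.

We choose $u$ among $\nu+1$ equally spaced values so that
$$\rho\ge c|I|/\nu\quad\text{at both cut points.}\tag{4}$$
This is possible by (2), because the argument of each nonzero $a_j$ is at distance less than $|I|/(16\nu)$ from at most one candidate point. We make the choices symmetrically under conjugation. It is enough here to know $\rho$ within a factor of two.

**Lemma IV.1.** *The tree has $N\le2^T$ nodes.*

*Proof.* Nodes other than the root whose lengths lie in one range $(\ell/2,\ell]$ have disjoint interiors. The midpoint of an internal node in this range is within $\ell/\kappa^3$ of some $a_j$, so there are at most $C\nu\kappa^{-3}$ such nodes. Internal nodes have length at least $\kappa^32^{-\Lambda}$, so at most $C/\kappa$ dyadic ranges occur. Hence $N\le C\kappa^{-5}\le2^T$. ∎

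Let $I^+$ denote the parent of $I$. In the coordinates $(x,y)$, the *cell* of an internal node $I$ is $I\times[|I|,|I^+|]$, and the cell of a leaf is $I\times[0,|I^+|]$. The cell of the root is the disk $y\ge1$. These cells tile $\overline{\mathbb D}$.

A cut made in the node $I$ at the point $x$ is identified with the segment $\{x\}\times[0,|I|]$. Every vertical side of a cell lies on a cut.

Suppose that $S\subset\mathbb D$ has hyperbolic diameter at most $C$, and let $a\in S$. Then $|b_a|\le1-c$ on $S$. Truncating and rounding Taylor series in $b_a$ gives an explicit list of
$$2^{C\log^2(1/e)}\tag{5}$$
matrix polynomials in $b_a$. This list contains an $e$-approximation on $S$ of every analytic contraction $\mathbb D\to\mathbb C^{r\times r}$, and we call it the *$e$-list* of $S$. If $S$ and the function are symmetric, then $a$ and the coefficients can be taken real.

We also fix a conjugation-invariant grid $\mathcal U$ of $(T/\eta)^C$ constant matrices that approximates every contraction within $\eta/(2T)$.

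A *label* of an internal node is a member of the $(\eta/T)$-list of its cell. A label of a leaf is a member of $\mathcal U$.

### B. Certificates

Labels on opposite sides of a cut will be compared through a *message* on that cut. The precision of the messages is the crucial choice. Uniform precision $\eta$ allows errors to accumulate over $T$ scales. Uniform precision $\eta/T$ takes about $T\log^2T$ bits, which is too many for polynomial time. We therefore let the precision become coarser toward the foot of the cut.

For a cut made in $I$, define the tolerance
$$\tau(y)=\begin{cases}\eta j/T,&2^{-j}|I|<y\le2^{1-j}|I|,\quad j=1,\dots,T,\\ \eta,&y\le2^{-T}|I|.\end{cases}$$
A message is a function on the cut. On the $j$th segment it is a member of the $(\eta j/T)$-list of that segment. On the remaining bottom segment it is a member of $\mathcal U$.

**Lemma IV.2.** *Each cut has at most $2^{CT\log^2(1/\eta)}$ possible messages, and $\int\tau\,dy\le3\eta|I|/T$.*

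*Proof.* By (5), the logarithm of the number of messages is at most
$$C\log\frac T\eta+C\sum_{j=1}^T\log^2\frac{T}{\eta j}\le CT\log^2\frac1\eta+CT\int_0^1\log^2\frac1u\,du ,$$
and the last integral is finite. The second claim follows from $\sum_jj2^{-j}\le2$ and $2^{-T}\le1/T$. ∎

A *certificate* consists of a label for each node, a message for each cut, and a polygon $F$ with vertices at cut points and vertex values in $\mathcal U$. All of these data are symmetric under conjugation. They must satisfy the following conditions, in which $C_0$ is a suitable constant.

- **(C1)** The labels of a node and of its child differ by at most $2\eta/T$ on the common side of their cells.
- **(C2)** On each vertical side of a cell, its label differs from the message by at most $2\tau$.
- **(C3)** The label $U$ of a leaf $I$ satisfies $\|U^*U-I_r\|\le C_0\eta$, the block $U^\square$ is $C_0\eta/\varepsilon^2$-admissible at $z_I$, and $\|F-U\|\le C_0\eta$ on the arc $I$.
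- **(C4)** The polygon $F$ has at most $C_0(q+1)/t$ pieces, $\operatorname{wind}\det F\le q$, and $\operatorname{wind}\det(GF^\square)=0$.

**Lemma IV.3.** *If $\mathcal K_q(\beta,\gamma)\ne\emptyset$, then a certificate exists.*

*Proof.* Take $\Theta$ from Lemma III.1. By part (c) of that lemma, $\Theta$ varies by at most $C\kappa^2q\le\eta/(2T)$ on the cell of a leaf. By (2) and (4), it varies by at most $C2^{-T}q\nu/\kappa\le\eta/2$ on the bottom segment of a cut.

We can therefore choose, symmetrically, labels within $\eta/T$ of $\Theta$ and messages within $\tau$ of $\Theta$. Since $\tau\ge\eta/T$, conditions (C1) and (C2) hold.

Now divide $\mathbb T$ as in Lemma III.2. As vertices, take the ends of the leaves that contain a division point, together with their conjugates. Every resulting piece is either a leaf or a subarc of one of the arcs of that lemma. Interpolating the rounded values of $\Theta$ at the vertices gives a polygon $F$ with at most $C(q+1)/t$ pieces and $\|F-\Theta\|_\infty\le C\eta$. Conditions (C3) and (C4) now follow from Lemma III.1, (F2) and Observation II.1(c). ∎

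**Lemma IV.4.** *The polygon of any certificate satisfies $\operatorname{dist}(F,H_\infty)\le C\eta$. This remains true if the error terms in (C1)–(C3) are doubled.*

*Proof.* Let $F_0$ be the step function on $\mathbb T$ formed by the labels of the leaves. By (C3), it suffices to prove the bound for $F_0$.

Let $\mu$ be the measure equal to $(\eta/T)\,dx$ on the bottom side of each internal cell, and to $\tau\,dy$ on each cut. For a polynomial $g$, apply Cauchy's theorem on each cell to its label times $g$, and add the results. The interior sides contribute only the jumps between labels. By (C1) and (C2),
$$\Big\|\oint_{\mathbb T}F_0\,g\,dz\Big\|\le C\int|g|\,d\mu .$$
By (F5), applied to each entry, it remains to show that
$$\mu(E\times[0,\ell])\le C\eta\ell\tag{6}$$
for every arc $E$ of length $\ell$.

First consider the internal nodes with $|I|>\ell$. Their bottom sides lie above the square. Their cuts divide $\mathbb T$ into arcs of length at least $\ell/4$, so at most five of these cuts meet the square. Since $\tau\le\eta$, they contribute at most $5\eta\ell$.

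Next consider the internal nodes with $|I|\le\ell$ that meet $E$. By Lemma IV.2, the bottom side and the two cuts of such a node have total mass at most $7\eta|I|/T$. The nodes in any one dyadic range of lengths have total length at most $C\ell$. Those shorter than $2^{-T}\ell$ have total length at most $N2^{-T}\ell\le\ell$, by Lemma IV.1. Hence $\sum|I|\le CT\ell$, and these nodes contribute at most $C\eta\ell$. This proves (6). ∎

### C. An algorithm for nearly least-order design

A piece of $F$ is specified by two cut points and two members of $\mathcal U$. The *record* of a cut consists of its message and the pieces of $F$ immediately to its left and right. These two pieces either coincide, or meet at the cut with a common value. A leaf requires the records at its two ends to name the same piece over it. Consistent records then define a polygon.

Each leaf contributes three numbers:

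1. half the number of its ends that are vertices of $F$;
2. the change of $\arg\det F$ across it;
3. the change of $\arg\det(GF^\square)$ across it.

The matrices $G$ and $V_i$ vary by at most $C\kappa^3\nu\le\eta$ on a leaf. Together with (C3), this shows that both changes of argument are small, so the values at the ends of the leaf determine them. We round them to multiples of $1/N$. The three sums over all leaves determine the quantities in (C4) exactly, and all partial sums lie in a set of size $N^C$.

> **Algorithm 1: Finding a controller of nearly least order**
>
> 1. Build the tree of §IV-A.
> 2. Starting at the leaves, compute a table for each node. An entry consists of the records at its two ends, its label, and the three sums over its leaves. Keep the entries that extend to consistent data on the subtree satisfying (C1)–(C3), and store one extension for each.
> 3. If no entry of the root satisfies (C4), report that $\mathcal K_q(\beta,\gamma)$ is empty.
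> 4. Otherwise recover the polygon $F$, and compute $\hat F$ by Proposition III.4.
> 5. Write $\hat F^\square=\binom XY$. Add a multiple of $I_p$ of norm at most $\alpha$ to $X$ so that $X(z_\infty)$ is invertible, and return $K=YX^{-1}$.

*Proof of Theorem II.2.* The data below a node interact with the other data only through the items in its table entry. The table of a node is thus obtained by trying every label with every choice of one entry for each child, subject to agreement of the records on shared cuts.

To enforce symmetry, a node that is its own conjugate keeps only symmetric data. Its two outer children receive conjugate entries, which have equal sums. Both children of the root are their own conjugates.

The inequalities in (C1)–(C3) are tested numerically. An inequality is accepted when it holds, and rejected when it fails even with its error term doubled. Sampling the polynomials from the lists at polynomially many points is enough for this purpose.

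By Lemma IV.2, a cut has at most $N^C2^{CT\log^2(1/\eta)}$ records. A node has at most $2^{C\log^2(T/\eta)}$ labels. Since $N\le2^T$, Steps 1–3 take time
$$2^{CT\log^2(1/\eta)}\le(L/\varepsilon)^{C\log^2(1/\varepsilon)} .$$
The depth of the tree is polynomial, so the cut points have polynomial bit length. Step 4 therefore takes time polynomial in $L/\varepsilon$. In Step 5, one of any $p+1$ distinct multiples of $I_p$ will do.

By Lemma IV.3, a report in Step 3 is correct. Suppose instead that a polygon $F$ is found. Conditions (C3) and (C4), together with Lemma IV.4, supply the hypotheses of Proposition III.4. Moreover, $F^\square$ is $C\eta/\varepsilon^2$-admissible on all of $\mathbb T$.

The final matrix $W=\binom XY$ is stable, has degree at most $(1+\varepsilon)q$, and is within $C\alpha$ of $F^\square$. By Observation II.1(c) and the choice of $c_1$, it is $\varepsilon/2$-admissible on $\mathbb T$, and $\|W\|_\infty\le1+\varepsilon/2$.

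Since $\sigma_{\min}(GF^\square)\ge\varepsilon>C\alpha$, we also have $\operatorname{wind}\det(GW)=0$. By Observation II.1(b), $K$ is stabilizing, with $\deg K\le(1+\varepsilon)q$, $J(K)\le\gamma+\varepsilon$ and
$$b(K)\ge\frac{\beta-\varepsilon/2}{1+\varepsilon/2}\ge\beta-\varepsilon .\qquad∎$$

**Corollary IV.5.** *Fix $m$, $p$ and $\varepsilon$. Let $\beta\ge2\varepsilon$ be less than the optimal margin of $P$, and let $q^*$ be the least order of a controller with margin at least $\beta$. A controller of order at most $(1+\varepsilon)q^*$ and margin at least $\beta-\varepsilon$ can be computed in polynomial time.*

*Proof.* We have $q^*\le\deg P$ [24]. Take zero weights, run Algorithm 1 for $q=0,1,2,\dots$, and stop at the first success. ∎

**Corollary IV.6.** *Fix $m$, $p$ and $\varepsilon\le1/5$. Let $V$ be a stable $m\times p$ matrix with $\|V\|_\infty\le1$, and let $q\le\deg V$. Denote by $\gamma_q$ the $H_\infty$ distance from $V$ to the stable matrices of degree at most $q$. A stable $K$ with $\deg K\le(1+\varepsilon)q$ and $\|V-K\|_\infty\le\gamma_q+2\varepsilon$ can be computed in polynomial time.*

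*Proof.* Take $P=0$, $V_0=V$, $V_1=(0\ \ {-I})$ and $V_2=\binom I0$. The stabilizing controllers are then the stable ones, with $J(K)=\|V-K\|_\infty$ and $b(K)=(1+\|K\|_\infty^2)^{-1/2}$. Any approximant at least as good as $0$ has norm at most 2, and hence margin at least $2/5$. Run Algorithm 1 with $\beta=2/5$ and $\gamma=0,\varepsilon,2\varepsilon,\dots$, stopping at the first success. ∎

**Remark IV.7.** The theorem extends to any fixed number of plants of the same size that share one controller. One includes the modes of all the data in $\rho$, tests admissibility for each plant, and keeps one sum of arguments for each plant. Including the zero plant forces the controller itself to be stable.

## V. Conclusion

For a fixed number of inputs and outputs, and margins bounded away from zero, the set of stabilizing controllers of a prescribed order can be searched globally in polynomial time, up to any fixed relaxation of the order and the normalized specifications. The search does not enumerate connected components. It keeps two winding numbers, one for stability and one for order, together with a certificate of analyticity.

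The exponent in the running time is large, and we make no claim of practical efficiency. We do not know whether the factor $1+\varepsilon$ in the order can be removed in polynomial time, or whether the exponent of $L$ can be made independent of $\varepsilon$.
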